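\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand\E{\mathbb E}
\newcommand\diag{\mathrm{diag}}
\newcommand\Var{\mathrm{Var}}
\newcommand\cC{\mathcal C}
\newcommand\cT{\mathcal T}
\newcommand\cE{\mathcal E}
\newcommand\cN{\mathcal N}

\title{Limits of the covariance interpretation of $E$-optimal block designs for comparisons with several controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rosa proved that every $E$-optimal approximate block design for comparisons with one control minimizes the sum of the variances and absolute covariances of the estimated comparisons. We determine how far this result extends to $g$ controls and $v\ge g$ test treatments. For $g\ge2$, it fails for every $E$-optimal approximate design that is not a product design. The worst factor by which an $E$-optimal approximate design exceeds the minimum lies between $(0.3986-o(1))\ln g$ and $0.4012\ln g+13$, uniformly in $v$ as $g\to\infty$. For exact designs, a logarithmic loss can be unavoidable. Let $g=v$, and fix an even block size $q\ge10$ and an integer average replication $p\ge5$. As $g$ grows through the multiples of $q/2$, \emph{every} $E$-optimal exact design is worse by a factor of order $\ln g$ than a simple design in the same blocks.
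\end{abstract}

\section{Introduction}

Suppose that $v$ test treatments are to be compared with each of $g$ controls in an experiment arranged in $d$ blocks. This is the situation when more than one standard treatment is in use (see \cite{Majumdar86}, \cite{Jacroux}). The responses follow the model
$$Y_t=\mu+\tau_{u(t)}+\theta_{k(t)}+\varepsilon_t,\quad t=1,\ldots,n,$$
with treatment effects $\tau_u$, block effects $\theta_k$, and uncorrelated errors of mean zero and variance $\sigma^2$. We write $\cC$ for the set of controls and $\cT$ for the set of test treatments. The letters $a,b$ are reserved for controls, $i,j$ for test treatments, and $u,u'$ for arbitrary treatments. The contrasts of interest are the $gv$ differences $\tau_i-\tau_a$. The two sets play symmetric roles, so we assume that $g\le v$.
\bigskip

The customary criteria for $g=1$ are $A$- and $MV$-optimality, which ignore the covariances between the estimated comparisons; see \cite{HedayatEA} and its discussion. \cite{Rosa18a} argued for $E$-optimality on this ground. He described all $E$-optimal approximate designs by linear constraints, and he proved that each of them minimizes the sum of the variances and of the absolute values of the covariances. He obtained the same property for the $E$-optimal exact designs of \cite{MajumdarNotz} and for a class of exact designs with unequal block sizes.

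For several controls, \cite{RosaHarman} found the $E$-optimal treatment proportions and showed that product designs with these proportions are $E$-optimal. \cite{Rosa18b} extended the formula for the proportions to all bipartite systems of comparisons. Just as for $g=1$, half of the trials go to the controls, so one might expect the covariance interpretation to carry over.

We show that it does not, and we measure the failure. Let $\rho(\xi)$ be the sum of the variances and absolute covariances under a design $\xi$, divided by its minimum over approximate designs. As soon as $g\ge2$, only product designs can have $\rho=1$ (Theorem \ref{tProduct}). The supremum $\rho^*(g,v)$ of $\rho$ over the $E$-optimal approximate designs, with any number of blocks, satisfies
\begin{equation}\label{eMain}
(c_1-o(1))\ln g\le\rho^*(g,v)\le c_2\ln g+13,
\end{equation}
where $o(1)\to0$ as $g\to\infty$, uniformly in $v\ge g$, and
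$$c_1=\frac{5}{7\ln 6}=0.3986\ldots,\qquad c_2=\frac{1}{2\sqrt2\,\ln(1+\sqrt2)}=0.4011\ldots$$
(Theorems \ref{tUpper} and \ref{tWorst}). Thus the loss is governed by the number of controls, and its leading constant is determined to within $0.7\%$. Furthermore, we give infinite families of experiments with $g=v$ and fixed block size in which all $E$-optimal exact designs have $\rho$ of order $\ln g$, while another exact design has $\rho\le5$ (Theorem \ref{tExact}).
\bigskip

We use the standard view of a block design as an electrical network (see \cite{BaileyCameron}). The closest results in that language concern the localization of electrical flows. \cite{SchildEA} bounded the norm of the entrywise absolute value of the transfer-current matrix by a multiple of the squared logarithm of the number of vertices, and \cite{GurelEA} reduced this to a single logarithm by an entropy argument. There, the compared pairs are the edges of the network. In our problem they need not be, and the bound must not grow with $v$.

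Our upper bound also rests on entropy. Its constant is obtained by adapting the inequality of \cite{GouezelEA} between the entropy and the spectral radius of a random walk. The lower bound uses the Ramanujan coverings of \cite{MarcusEA} and \cite{HallEA}, together with the speed and volume argument familiar from the study of mixing times (e.g., \cite{LubetzkyPeres}).

\subsection{Experimental designs}

An \emph{approximate design} $\xi$ is a probability distribution on the pairs $(u,k)$ of a treatment and a block. An \emph{exact design} with $n$ trials is identified with the approximate design given by its relative frequencies. The class of exact designs in $d$ blocks of size $q$ is denoted by $D(g,v,d,q)$. Let $X=(\xi(u,k))_{u,k}$, let $r$ and $s>0$ be the vectors of its row and column sums, and put
$$R=\diag(r),\qquad M=R-X\diag(s^{-1})X^T.$$
The \emph{product design} $r\otimes s$ has $\xi(u,k)=r_us_k$.

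Let $e_u$ denote the unit vectors, $1$ a vector of ones, and $Q$ the matrix with columns $e_i-e_a$. A design is \emph{feasible} if $Q^T\tau$ is estimable. This happens if and only if the design is connected, that is, the null space of $M$ is spanned by $1$. The least squares estimator of $Q^T\tau$ then has covariance matrix $\sigma^2V/n$, where $V=Q^TM^-Q$. A design is \emph{$E$-optimal} in a given class if it minimizes the largest eigenvalue $\lambda_{\max}(V)$ over the feasible designs of that class. We define
$$\rho(\xi)=\frac{1}{4g^2v^2}\sum_{i,j\in\cT}\ \sum_{a,b\in\cC}|V_{ia,jb}|.$$
Theorem \ref{tProduct} shows that the minimum of $\rho$ is $1$, in agreement with the description above.

For a feasible design, the matrix $P=I-R^{-1}M$ is stochastic. It describes the Markov chain that moves from a treatment to a block and then to a treatment, each time according to the conditional distribution given by $\xi$. It is self-adjoint and non-negative definite for the inner product $x^TRx'$. The eigenvalues of $I-P$, apart from the zero belonging to $1$, are the \emph{canonical efficiency factors}. The symmetric matrix
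\begin{equation}\label{eK}
K=\sum_{t\ge0}(P^t-1r^T)R^{-1}
\end{equation}
satisfies $MK=I-r1^T$. Hence it is a generalized inverse of $M$, and
\begin{equation}\label{eV}
V_{ia,jb}=K_{ij}+K_{ab}-K_{ib}-K_{aj}.
\end{equation}

Finally, $(U,B)$ denotes a random treatment and block with joint distribution $\xi$, so that $x^TMx=\E\,\Var(x_U\mid B)$. By $z$ we denote the vector equal to $1$ on $\cT$ and to $-1$ on $\cC$.

\section{$E$-optimality}

\subsection{Approximate designs}

We begin by describing all $E$-optimal approximate designs. The proportions in (ii) below and the optimal value are known from \cite{RosaHarman} and \cite{Rosa18b}.

\begin{theorem}\label{tEopt}
The minimum of $\lambda_{\max}(V)$ over approximate designs is $4gv$. A feasible design $\xi$ attains it if and only if
\begin{itemize}
\item[(i)] $\sum_{a\in\cC}\xi(a,k)=s_k/2$ for every block $k$;
\item[(ii)] $r=r^*$, where $r_a^*=1/(2g)$ and $r_i^*=1/(2v)$;
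\item[(iii)] all canonical efficiency factors are at least $1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $L=QQ^T$. For a feasible design, $\lambda_{\max}(V)\le\lambda$ is equivalent to $L\preceq\lambda M$. We have $z^TLz=4gv$ and
\begin{equation}\label{ez}
z^TMz=1-\sum_k (X^Tz)_k^2/s_k\le1,
\end{equation}
with equality if and only if (i) holds. Therefore $\lambda_{\max}(V)\ge4gv$.

Suppose that $L\preceq4gvM$. Then (i) holds, so $Mz=Rz$, and $z$ is a null vector of $4gvM-L$. Since $(Lz)_i=2g$ and $(Lz)_a=-2v$, we obtain (ii).

Now assume (i) and (ii). Both $1$ and $z$ are null vectors of $4gvM-L$. Their $R$-orthogonal complement consists of the vectors $x$ that sum to zero over $\cC$ and over $\cT$. For such $x$,
$$x^TLx=g\sum_ix_i^2+v\sum_ax_a^2=2gv\,x^TRx.$$
Thus $L\preceq4gvM$ if and only if $x^TMx\ge x^TRx/2$ on this complement. The efficiency factor belonging to $z$ is $1$, so this is condition (iii). Finally, $r^*\otimes s$ satisfies all three conditions, because all its efficiency factors are $1$.
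\end{proof}

We shall use (iii) in the following two equivalent forms, each required for all $x$:
\begin{equation}\label{eGap}
x^TMx\ge\tfrac12\Var(x_U),\qquad \Var\big(\E(x_U\mid B)\big)\le\tfrac12\Var(x_U).
\end{equation}
The second shows that a function of $U$ and a function of $B$ have correlation at most $1/\sqrt2$.

For $g=1$, Theorem 1 of \cite{Rosa18a} says that (iii) follows from (i) and (ii). This is no longer so for two controls. For $g=v=2$ and two blocks of equal size, the designs satisfying (i) and (ii) are
$$X^T=\frac18\begin{pmatrix}1+\alpha&1-\alpha&1+\beta&1-\beta\\ 1-\alpha&1+\alpha&1-\beta&1+\beta\end{pmatrix},\qquad |\alpha|,|\beta|\le1,$$
with the controls listed first. The efficiency factors are $1$, $1$ and $1-(\alpha^2+\beta^2)/2$. Hence the $E$-optimal designs form the disc $\alpha^2+\beta^2\le1$, which cannot be described by finitely many linear constraints.

\subsection{Interpretation of $E$-optimality}

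\cite{Rosa18a} gave two interpretations of $E$-optimality for one control. The one concerning the average comparison remains valid. The one concerning the covariances survives only for product designs.

\begin{theorem}\label{tProduct}
Every $E$-optimal approximate design minimizes the variance of the estimator of $\sum_i\tau_i/v-\sum_a\tau_a/g$. The minimum of $\rho$ over feasible approximate designs is $1$. If $g\ge2$, it is attained only by the product designs $r^*\otimes s$.
\end{theorem}

\begin{proof}
The average comparison is $c^T\tau/(gv)$, where $c=Q1$. By the Cauchy--Schwarz inequality and \eqref{ez},
$$4g^2v^2\rho(\xi)\ge1^TV1=c^TM^-c\ge\frac{(c^Tz)^2}{z^TMz}\ge4g^2v^2.$$
The last two inequalities are both equalities if and only if (i) holds and $c$ is proportional to $Mz=Rz$, that is, if and only if (i) and (ii) hold. This proves the first claim. It also shows that $\rho\ge1$, with equality if and only if (i) and (ii) hold and $V$ has no negative entry. The design $r^*\otimes s$ has these properties, since its $V$ equals $Q^TR^{-1}Q$.

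Let $g\ge2$ and $\rho(\xi)=1$. Write $K=R^{-1}-11^T+\Delta$, where $\Delta\succeq0$ is the sum of the terms with $t\ge1$ in \eqref{eK}. As $Pz=0$ and $r^Tz=0$, we have $\Delta r=\Delta Rz=0$. So every row of $\Delta$ sums to zero over $\cC$ and over $\cT$, and \eqref{eV} gives
$$\sum_{i\ne j}\sum_{a\ne b}V_{ia,jb}=-g(g-1)\sum_i\Delta_{ii}-v(v-1)\sum_a\Delta_{aa}.$$
The left side is non-negative, which forces $\Delta=0$ and $P=1r^T$. Then $x^TMx=\Var(x_U)$, so $\E(x_U\mid B)$ is constant for every $x$. That is, $\xi$ is a product design.
\end{proof}

For example, take one block of size two for each pair $\{i,a\}$. Here $M=QQ^T/(4gv)$, so the design is $E$-optimal. In terms of Kronecker's delta, $V_{ia,jb}=4(v\delta_{ij}+g\delta_{ab}-1)$, whence
$$\rho=1+2(1-1/g)(1-1/v).$$
This equals $3/2$ already for $g=v=2$.

The rank and the largest eigenvalue of $V$ give the bound $\rho\le\sqrt{g+v-1}$ for any $E$-optimal approximate design, through the Frobenius norm. The next theorem shows that much more is true.

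\begin{theorem}\label{tUpper}
For all $1\le g\le v$, every $E$-optimal approximate design satisfies $\rho(\xi)\le c_2\ln g+13$.
\end{theorem}

\begin{proof}
Fix $i$ and $a$, and let $y$ be any solution of $My=e_i-e_a$. Then $V_{ia,jb}=y_j-y_b$, and (ii) gives
$$\frac1{4gv}\sum_{j,b}|V_{ia,jb}|\le\frac1{4v}\sum_j|y_j|+\frac1{4g}\sum_b|y_b|=\frac12\E|y_U|.$$
It therefore suffices to choose the additive constant in $y$ so that
\begin{equation}\label{eGoal}
\E|y_U|\le2c_2\ln g+25.
\end{equation}

\emph{Step 1: normalization.} The matrix $M$ is the Laplacian of a connected weighted graph, so the maximum principle gives $y_a\le y_u\le y_i$ for all $u$. For a control $b\neq a$, let $My'=e_b-e_a$. By the symmetry of $M$ and the maximum principle for $y'$,
$$y_b-y_a=y'_i-y'_a\le y'_b-y'_a=(e_b-e_a)^TK(e_b-e_a)\le8g,$$
because (iii) implies $K\preceq2R^{-1}$. Shift $y$ so that the smallest median of $y_U$ is $0$. The controls have total weight $1/2$, so $y_a\le0\le\max_by_b$. Consequently, $y_u\ge-8g$ for all treatments and $y_b\le8g$ for all controls.

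Regard the treatments and the blocks as the vertices of a bipartite graph with edge weights $\xi(u,k)=\xi(k,u)$. Extend $y$ to the blocks by $y_k=\E(y_U\mid B=k)$. For functions $\psi,\chi$ on the vertices, put
$$\cE(\psi,\chi)=\E\big[(\psi_U-\psi_B)(\chi_U-\chi_B)\big].$$
The definition of $y$ and \eqref{eGap} give, for every $\chi$,
\begin{equation}\label{eEnergy}
\cE(y,\chi)=\chi_i-\chi_a,\qquad \cE(\chi,\chi)\ge\E\,\Var(\chi_U\mid B)\ge\tfrac12\Var(\chi_U).
\end{equation}
With $x_+=\max(x,0)$, we split $|y|=F^++F^-+\varphi$, where
$$F^+=\min(y_+,8g),\qquad F^-=(-y)_+,\qquad\varphi=(y-8g)_+.$$

\emph{Step 2: consequences of convexity.} Let $\psi=(y-t)_+$ for a real $t$. For every vertex $w$,
$$\sum_{w'}\xi(w,w')(\psi_w-\psi_{w'})\le\mathbf 1\{y_w>t\}\sum_{w'}\xi(w,w')(y_w-y_{w'})\le\mathbf 1\{w=i\}.$$
Hence $\cE(\psi,\chi)\le\chi_i$ whenever $\chi\ge0$.

First, let $\chi$ be $1$ on $\cT$, $1/2$ on the blocks and $0$ on $\cC$. By (i), $\cE(\psi,\chi)=\E(\psi_Uz_U)/2$. Since $\varphi$ vanishes on $\cC$, we get
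\begin{equation}\label{ePhi}
\E\varphi_U\le2.
\end{equation}
Next, let $\chi$ be $1$ on the treatments and $0$ on the blocks. Together with Jensen's inequality, this gives $0\le\E\psi_U-\E\psi_B\le1$. Now $F^+=y_+-\varphi$, $F^-=y_+-y$ and $\E y_U=\E y_B$. Thus
\begin{equation}\label{eSides}
\E F^\pm_U-\E F^\pm_B\le1.
\end{equation}

\emph{Step 3: a bound for square roots.} Let $f$ be either $1+F^+$ or $1+F^-$. It takes values in $[1,1+8g]$, and it is a non-decreasing $1$-Lipschitz function of $y$ or of $-y$, respectively. For an increasing function $\beta$, comparing the sums term by term and using \eqref{eEnergy} yields
\begin{equation}\label{eTest}
\cE(f,\beta(f))\le\cE(\pm y,\beta(f))\le\beta(1+8g)-\beta(1).
\end{equation}
Take $\beta(x)=-x^{-1/2}$. The Cauchy--Schwarz inequality for the integral of $\sqrt{\beta'}$ gives $(x-x')(\beta(x)-\beta(x'))\ge8(x^{1/4}-x'^{1/4})^2$. So $\cE(f^{1/4},f^{1/4})\le1/8$.

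The variable $W=f_U^{1/4}-1$ vanishes with probability at least $1/2$, whence $(\E W)^2\le\E W^2/2$. By \eqref{eEnergy}, $\E W^2\le2\Var(W)\le1/2$, and then $\E W\le1/2$. Using also the triangle inequality in $L^2$, we find
$$m_1:=\E\sqrt{f_U}\le\tfrac52,\qquad m_2:=\E\sqrt{f_B}\le\Big(\sqrt{5/2}+\sqrt{1/8}\Big)^2<4.$$
Put $A=(\E f_U+\E f_B)/2$. The variances of $\sqrt{f_U}$ and $\sqrt{f_B}$ have arithmetic mean at most $A-m_1m_2$, and their correlation is at most $1/\sqrt2$. Therefore
\begin{equation}\label{eSqrt}
\E\sqrt{f_Uf_B}\le m_1m_2+\frac{A-m_1m_2}{\sqrt2}\le\frac{A}{\sqrt2}+3.
\end{equation}

\emph{Step 4: the entropy bound.} Let $\ell=\ln(1+\sqrt2)$, so that $\sinh\ell=1$ and $\cosh\ell=\sqrt2$. The quantity $t\sinh t$ is a convex function of $\cosh t$, because the derivative $1+t\coth t$ increases for $t>0$. The tangent at $t=\ell$ gives
$$t\sinh t\ge(1+\sqrt2\ell)\cosh t-(\sqrt2+\ell).$$
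Substituting $e^{2t}=x/x'$, we obtain for all $x,x'>0$
$$(x-x')\ln(x/x')\ge2(1+\sqrt2\ell)(x+x')-4(\sqrt2+\ell)\sqrt{xx'}.$$
We combine this with \eqref{eSqrt} and with \eqref{eTest} for $\beta=\ln$:
$$\begin{aligned}
\ln(9g)\ge\cE(f,\ln f)&\ge4(1+\sqrt2\ell)A-4(\sqrt2+\ell)\Big(\frac A{\sqrt2}+3\Big)\\
&=2\sqrt2\,\ell A-12(\sqrt2+\ell).
\end{aligned}$$
As $c_2(\ln9+12(\sqrt2+\ell))<12$, it follows that $A\le c_2\ln g+12$. By \eqref{eSides}, $\E f_U\le A+1/2$, so each of $\E F_U^+$ and $\E F_U^-$ is at most $c_2\ln g+23/2$. Adding \eqref{ePhi} proves \eqref{eGoal}.
\end{proof}

\section{Lower bounds}

The loss is large whenever the chain $P$ stays for a long time in a small set of treatments. For a set $\cN$ of treatments, write $r(\cN)$ and $P^t(u,\cN)$ for the corresponding sums of entries.

\begin{lemma}\label{lSlow}
Let $\xi$ be an $E$-optimal approximate design with $d$ blocks of equal size, and let $T$ be a positive integer. Suppose that there are sets of treatments $\cN_u$ with $r(\cN_u)\le\epsilon$ for all $u$, and $\sum_ur_uP^t(u,\cN_u)\ge1-\delta$ for $0\le t<T$. Then
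$$\rho(\xi)\ge(1-\delta-\epsilon)T-13\epsilon(\log_2d+6)-2.$$
\end{lemma}

\begin{proof}
Since $s_k=1/d$, the density
$$\frac{P(u,u')}{r_{u'}}=d\sum_k\frac{\xi(u,k)}{r_u}\frac{\xi(u',k)}{r_{u'}}$$
is at most $d$. As a function of $u'$ it has mean $1$ under $r$, so its variance is at most $d$. By (iii), each further step of the chain at least halves the standard deviation of the density. Hence
\begin{equation}\label{eMix}
\sum_{u'}|P^t(u,u')-r_{u'}|\le\min\big(2,\,2^{1-t}\sqrt d\big),\qquad t\ge0.
\end{equation}
Let $t_0=\lceil\log_2\sqrt d\,\rceil$ and $\Lambda=\log_2d+6$. Summing \eqref{eMix} gives
\begin{equation}\label{eRow}
\sum_{u'}r_{u'}|K_{uu'}|\le2t_0+4\le\Lambda.
\end{equation}
Consider
$$H=\sum_ur_u\sum_{u'\in\cN_u}r_{u'}K_{uu'}=\sum_{t\ge0}\sum_ur_u\big(P^t(u,\cN_u)-r(\cN_u)\big).$$
Each term with $t<T$ is at least $1-\delta-\epsilon$. Among the remaining terms, those with $t<t_0$ are at least $-\epsilon$ each, and those with $t\ge t_0$ sum to at least $-2$ by \eqref{eMix}. So $H\ge(1-\delta-\epsilon)T-\epsilon\Lambda-2$.

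Now choose $i,j\in\cT$ and $a,b\in\cC$ independently and uniformly, so that $4\rho=\E|V_{ia,jb}|$. Number the pairs $(i,j)$, $(a,b)$, $(i,b)$, $(a,j)$ by $l=1,\ldots,4$. If the $l$-th pair is $(u,u')$, let $K_l=K_{uu'}$ and let $I_l$ be the indicator of $u'\in\cN_u$. We claim that
$$|V_{ia,jb}|\ge\sum_lK_lI_l-\sum_{l\ne l'}|K_l|I_{l'}.$$
If exactly one indicator is $1$, this is the triangle inequality in \eqref{eV}. In all other cases the right side is at most $0$.

By (ii), the first sum has expectation $4H$. For $l\ne l'$, the pair $l$ contains one of the four random indices that is not in the pair $l'$. Averaging over this index first, and using \eqref{eRow} and the symmetry of $K$, we get $\E(|K_l|I_{l'})\le2\Lambda\,\E I_{l'}\le4\epsilon\Lambda$. There are twelve such terms, so $\rho\ge H-12\epsilon\Lambda$.
\end{proof}

\subsection{Exact designs}

For integers $p\ge5$ and $q\ge10$, let
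$$h(p,q)=\Big(1-\frac1p-\frac1q\Big)\ln\big((p-1)(q-1)\big).$$
In particular, $h(5,10)=1/c_1$. Designs with fixed replication and block size always have the sets required in Lemma \ref{lSlow}.

\begin{lemma}\label{lBall}
Fix $p\ge5$, $q\ge10$ and $0<\eta<1$, and put $T=\lfloor(1-\eta)\ln g/h(p,q)\rfloor$. The following holds for all sufficiently large $g$. For every connected exact design with $2g$ treatments, each replicated $p$ times, and with blocks of size $q$, there are sets $\cN_u$ such that
$$r(\cN_u)\le g^{-\eta/2}\quad\text{and}\quad P^t(u,\cN_u)\ge1-2T^{-1/3}$$
for all $u$ and $0\le t\le T$.
\end{lemma}

\begin{proof}
Consider the incidence multigraph, which has one edge between a treatment and a block for each trial. One step of $P$ consists of two steps of the simple random walk on this graph. Start the walk at $u$. At each vertex other than $u$, mark one edge leading closer to $u$; at $u$, mark any edge. Let $\zeta_m=-1$ if the $m$-th step uses the edge marked at the vertex it leaves, and $\zeta_m=1$ otherwise.

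The $\zeta_m$ are independent, and $\zeta_{2t-1}+\zeta_{2t}$ has mean $\gamma=2-2/p-2/q$ and variance at most $2$. By Kolmogorov's inequality, with probability at least $1-2T^{-1/3}$,
\begin{equation}\label{eKolm}
|\zeta_1+\dots+\zeta_{2t}-\gamma t|\le T^{2/3}\quad\text{for all }t\le T.
\end{equation}
The $m$-th step increases the distance from $u$ by at most $\zeta_m$, or by at most $\zeta_m+2$ if it starts at $u$. Sum these bounds from the last visit to $u$, which occurs at an even time. Under \eqref{eKolm}, the distance at any time $2t\le2T$ is then at most
$$D=\gamma T+2T^{2/3}+2.$$

Let $\cN_u$ consist of the treatments within distance $D$ of $u$, and let $\kappa=(p-1)(q-1)$. At most $2\kappa^m$ treatments are at distance $2m$ from $u$. Since $h(p,q)=(\gamma/2)\ln\kappa$, we conclude that $r(\cN_u)\le4\kappa^{D/2}/(2g)=g^{-\eta+o(1)}$.
\end{proof}

It remains to show that such sparse designs can satisfy condition (iii). For this we use Corollary 1.3 of \cite{HallEA}, which extends the case $m=2$ due to \cite{MarcusEA}. Recall that an $m$-covering of a graph replaces each vertex by $m$ copies, and each edge by a perfect matching between the copies of its ends.

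\begin{proposition}\label{pCover}
Every finite connected bipartite graph has, for every $m$, an $m$-covering whose adjacency eigenvalues are those of the original graph together with eigenvalues bounded in absolute value by the spectral radius of the universal covering tree.
\end{proposition}

For the complete bipartite graph with parts of sizes $p$ and $q$, this spectral radius is $\sqrt{p-1}+\sqrt{q-1}$ (see \cite{MarcusEA}).

\begin{theorem}\label{tExact}
Fix an integer $p\ge5$ and an even integer $q\ge10$. Let $g$ be a multiple of $q/2$ and let $d=2gp/q$. Then
\begin{itemize}
\item[(a)] every design $\xi$ that is $E$-optimal in $D(g,g,d,q)$ satisfies
$$\frac{1-o(1)}{h(p,q)}\ln g\le\rho(\xi)\le c_2\ln g+13,$$
where $o(1)\to0$ as $g\to\infty$, uniformly in $\xi$;
\item[(b)] some feasible design in $D(g,g,d,q)$ satisfies $\rho\le5$.
\end{itemize}
\end{theorem}

\begin{proof}
Start with $p$ complete blocks on $q/2$ controls and $q/2$ test treatments. The incidence graph is complete bipartite, with simple eigenvalues $\pm\sqrt{pq}$ and all other eigenvalues zero. Apply Proposition \ref{pCover} with $m=2g/q$, and regard the copies of controls as controls. This gives a design in $D(g,g,d,q)$ that satisfies (i) and (ii).

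The eigenvalues of its matrix $P$ are the squared singular values of the incidence matrix, divided by $pq$. Hence all but one of them are at most
$$\frac{(\sqrt{p-1}+\sqrt{q-1})^2}{pq}=\sin^2\Big(\arcsin\frac1{\sqrt p}+\arcsin\frac1{\sqrt q}\Big)\le\frac{(2+3)^2}{50}=\frac12.$$
So the design is connected and satisfies (iii).

The class therefore contains a design with $\lambda_{\max}(V)=4g^2$. It follows that every design that is $E$-optimal in the class is also an $E$-optimal approximate design, and Theorem \ref{tUpper} gives the upper bound in (a). By (ii), such a design replicates each treatment $p$ times. Lemmas \ref{lSlow} and \ref{lBall}, with $\epsilon=g^{-\eta/2}$ and $\delta=2T^{-1/3}$, give
$$\rho(\xi)\ge\frac{1-\eta-o(1)}{h(p,q)}\ln g.$$
Since $\eta>0$ is arbitrary, (a) follows.

For (b), give half of every block to a single control $a_0$. Distribute the remaining $gp$ trials so that each other treatment gets at least $\lfloor p/2\rfloor$ of them. This design is connected. Let $N$ be obtained from $M$ by deleting the row and column of $a_0$. Then
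$$(N1)_u=\frac{r_u}2\ge\frac{\lfloor p/2\rfloor}{4gp}\ge\frac1{10g}.$$
The matrix $N$ is positive definite with non-positive off-diagonal entries. As in \cite{Rosa18a}, we use the standard fact that the inverse of such a matrix is entrywise non-negative. Thus every row sum of $N^{-1}$ is at most $10g$. Bordering $N^{-1}$ with zeros gives a generalized inverse $G$ of $M$, and
$$4g^4\rho\le\sum_{i,j,a,b}(G_{ij}+G_{ab}+G_{ib}+G_{aj})=g^2\,1^TG1\le20g^4.$$
This proves (b).
\end{proof}

The case $p=5$, $q=10$ is the most extreme one in Theorem \ref{tExact}. With $g$ controls, $g$ test treatments and $g$ blocks of size ten, every $E$-optimal exact design has $0.398<\rho/\ln g<0.402$ once $g$ is a sufficiently large multiple of five.

\subsection{Approximate designs}

Splitting the treatments of these designs removes the restrictions on $g$ and $v$.

\begin{theorem}\label{tWorst}
The bounds \eqref{eMain} hold as $g\to\infty$, uniformly in $v\ge g$.
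\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{tUpper}. For the lower bound, let $g_0=5\lfloor g/\ln^2g\rfloor$, and let $\xi_0\in D(g_0,g_0,g_0,10)$ be the design satisfying (i)--(iii) that was constructed above. We call its treatments old. Assign to each old control $\lfloor g/g_0\rfloor$ of the $g$ controls as its copies, and to each old test treatment $\lfloor v/g_0\rfloor$ of the $v$ test treatments, using no treatment twice. In each group, a fraction at most $g_0/g$ of the treatments is left over.

Define $\xi$ as the distribution of the following pair $(U,B)$. Draw $(U_0,B)$ from $\xi_0$. Then draw a treatment uniformly from $\cC$ or from $\cT$, according to the type of $U_0$. If it is a leftover treatment, take it as $U$. Otherwise let $U$ be a uniformly chosen copy of $U_0$.

Conditions (i) and (ii) hold by construction. Given $U_0$, the variables $U$ and $B$ are independent. Hence \eqref{eGap} for $\xi_0$ gives
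$$\Var\big(\E(x_U\mid B)\big)\le\tfrac12\Var\big(\E(x_U\mid U_0)\big)\le\tfrac12\Var(x_U).$$
So $\xi$ is feasible and $E$-optimal. It has $g_0$ blocks of equal size.

Fix $0<\eta<1$ and apply Lemma \ref{lBall} to $\xi_0$, with $T=\lfloor(1-\eta)c_1\ln g_0\rfloor$. If $u$ is a copy of $u_0$, let $\cN_u$ consist of all copies of the members of $\cN_{u_0}$. For a leftover $u$, let $\cN_u$ be empty. Then $r(\cN_u)\le g_0^{-\eta/2}$.

Started at a copy, the chain of $\xi$ projects onto the chain of $\xi_0$ until it first reaches a leftover treatment. This has probability at most $g_0/g$ in each step, and the leftover treatments have total weight at most $g_0/g$. Therefore Lemma \ref{lSlow} applies with
$$\epsilon=g_0^{-\eta/2},\qquad\delta=2T^{-1/3}+Tg_0/g=o(1).$$
As $\ln g_0\sim\ln g$, we obtain $\rho(\xi)\ge(1-\eta-o(1))c_1\ln g$. None of these estimates depends on $v$, and $\eta$ is arbitrary.
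\end{proof}

\section{Discussion}

The covariance interpretation of $E$-optimality given by \cite{Rosa18a} is specific to a single control. In that case all covariances are non-negative, so minimizing their sum is the same as minimizing the sum of their absolute values. With several controls, the $E$-optimal approximate designs still minimize the signed sum of the variances and covariances. However, each of them that is not a product design has some negative covariances. What remains of the interpretation is a guarantee up to the factor $c_2\ln g+13$, whose leading constant cannot be lowered by as much as $0.7\%$.

In the approximate theory, the loss is avoided by choosing a product design. Theorem \ref{tExact} shows that in small blocks there may be no good choice among the $E$-optimal designs. In those experiments, a bounded loss is achieved by giving up $E$-optimality and using one control as a common reference in all blocks. This separation is asymptotic, and we do not claim that it occurs for the small numbers of controls usual in practice. Theorem \ref{tProduct} and the example after it do apply to every $g\ge2$.

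Our upper bound covers exact designs only when they attain the approximate $E$-optimum. We also have not closed the gap between $c_1$ and $c_2$. The tangent inequality in Step 4 is an equality when the values at neighboring vertices are in the ratio $(1+\sqrt2)^2\approx5.83$, whereas our designs branch alternately by $4$ and $9$, with geometric mean $6$. Whether designs with unequal weights can attain $c_2$ is open.

\end{document}
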